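# The Limits of System-Aware Unlearning: Delete a Quarter, Forget Nothing

Claude

*Autonomous unpublished manuscript*

## Abstract

System-aware unlearning (Lu, Sekhari and Sridharan, 2025) compares the state of a system after deleting $U$ with a fresh run on $S'\setminus U$, where $S'$ is a subset of the $T$ training records. We determine how much this relaxation allows. Every learner whose model has $o(T)$ bits can be turned into an exact system-aware unlearning algorithm that stores little more than the model and *leaves the model unchanged* under $(1/4-o(1))T$ worst-case deletions. The constant $1/4$ is sharp. Beyond it, linear classification in the plane has non-vanishing excess risk, even with unlimited memory and approximate unlearning. We also find the limiting minimax excess risk of exact system-aware unlearning for every deleted fraction $\alpha$. It equals $\frac12-\frac1{8\alpha}$ on $[1/4,2/5]$, against $\alpha$ for traditional unlearning. Finally, the definition lets a system keep deleted records in the clear, and the mutual information guarantee claimed for it is false.

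## 1 Introduction

Machine unlearning asks a trained system to remove the influence of records whose owners withdraw them (Cao and Yang, 2015). The traditional requirement is that deleting $U$ from $S$ should look like retraining on $S\setminus U$ (Ginart et al., 2019; Sekhari et al., 2021). This can force memory linear in $|S|$ even for simple model classes (Cherapanamjeri et al., 2025).

Lu, Sekhari and Sridharan (2025), henceforth LSS, let the algorithm choose a subset $S'\subseteq S$, which we call its *witness*. The whole state after deletion must then look like a fresh run on $S'\setminus U$. For linear classification with a sampling parameter $\kappa\in(0,1)$, their algorithm stores $O(dT^\kappa\log T)$ records and is guaranteed to tolerate $O(T^\kappa/(d\log T))$ deletions from the witness. They ask whether approximate unlearning can be more efficient.

No lower bound accompanies these results. *How many deletions can a system-aware algorithm tolerate, and at what cost in memory and accuracy?*

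The answer comes from coding theory. A witness is a binary word of length $T$, and a deletion turns a one into a zero. This is the Z-channel. An algorithm can choose a witness that encodes its trained model, so that a fresh run on the damaged witness decodes the same model. Conversely, the witnesses of every accurate algorithm must form a good code.

**Contributions.**

- **Any learner, unchanged.** For fixed $\alpha<1/4$ and $T\ge C_\alpha(b+B)$, any learner with $b$-bit models becomes an exact system-aware algorithm whose model survives $\alpha T$ deletions. Its memory is $b+O_\alpha(B)$ bits, where $B$ bits identify a record (Theorem 3.2).
- **A sharp threshold.** For $\alpha>1/4$, fixed $\varepsilon$ and $\delta<1/2$, no $(\varepsilon,\delta)$-system-aware algorithm has vanishing excess risk in the linear model of LSS (Theorem 4.1).
- **The exact tradeoff.** We give matching upper and lower bounds on the limiting excess risk for all $\alpha\in(0,1)$ (Theorem 5.1).
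- **Consequences for privacy.** An exact system-aware algorithm can keep all but $O(KB)$ of its records verbatim through any $K$ deletions (Theorem 3.3). The mutual information inequality of LSS holds only for witnesses that already give traditional unlearning (Proposition 2.2).

Appendix A discusses related work and the sources of our tools.

## 2 Setup and Unlearning Definition

A dataset is a finite sequence of records, and subsets inherit their order. An algorithm $A$ learns from $S$ and then processes a request $U\subseteq S$ using only its stored state and $U$. We write $\mathsf I(S,U)$ for the resulting state and $A(S,U)$ for the model, which is a function of that state.

**Definition 2.1** (LSS, Definition 2.3). $A$ is *$(\varepsilon,\delta)$-system-aware* if every $S$ has a witness $S'\subseteq S$ such that, for all $U\subseteq S$ and all events $F$,
$$\Pr[\mathsf I(S,U)\in F]\le e^\varepsilon\Pr[\mathsf I(S'\setminus U,\emptyset)\in F]+\delta,$$
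and the same holds with the two states exchanged. It is *exact* if $\varepsilon=\delta=0$.

Requiring $S'=S$ gives traditional unlearning of the whole state. As the definition states, the witness depends on $S$ and not on the coins of $A$. Our lower bounds use this.

Let $\mathcal E_{\mathcal D}(w)$ be the excess risk of a model $w$ under a distribution $\mathcal D$. For $T$ i.i.d. examples from $\mathcal D$, define
$$\mathrm{Risk}_K(A,\mathcal D)=\mathbb E_S\max_{U\subseteq S,\ |U|\le K}\mathbb E_A\,\mathcal E_{\mathcal D}(A(S,U)).$$
As in LSS, the request may depend on $S$ but not on the coins of $A$.

**Assumptions.** A request must identify its records. We therefore give each record a *key* in $\{0,1\}^B$, distinct within a sample and ignored by the loss. For a set $H$ of keys, $S\cap H$ denotes the records of $S$ with keys in $H$.

Section 3 assumes nothing else about keys, so distinct $B$-bit examples can serve as their own keys. In Sections 4 and 5 the keys have an arbitrary fixed joint law, independent of the examples. Time stamps $1,\dots,T$ and random user identifiers both qualify. The lower bound proofs also apply without keys, when requests name positions.

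### 2.1 Does the Witness Protect the Deleted Records?

Theorem 2.4 of LSS asserts that, for every joint law of $(S,U)$,
$$\mathsf{MI}(U;S'\setminus U)\le \mathsf{MI}(U;S\setminus U).\tag{1}$$
Its proof treats $S\setminus U$ as revealing which of its members lie in $S'$. That membership can depend on the deleted records.

**Proposition 2.2.** *A witness map $S\mapsto S'$ satisfies (1) for all joint laws if and only if $S'=S\cap F$ for a fixed set $F$ of records. An exact system-aware algorithm with such a witness also satisfies Definition 2.1 with $S'=S$.*

**Proof.** If $S'=S\cap F$, then (1) is the data processing inequality. Conversely, fix $z\in S$ with $|S|\ge2$. Let the dataset and request be $(S,S\setminus\{z\})$ or $(\{z\},\emptyset)$ with equal probability. The right side of (1) is zero, so $z\in S'$ if and only if $z\in\{z\}'$. Take $F=\{z:z\in\{z\}'\}$. For the last claim, $\mathsf I(S,U)$ and $\mathsf I(S\setminus U,\emptyset)$ both have the law of $\mathsf I((S\cap F)\setminus U,\emptyset)$. ∎

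Algorithm 1 of LSS already violates (1). Take $d=\lambda=1$, $T=2$, $\kappa=1/2$, $x_2=1$ and $x_1$ uniform in $\{0,1\}$. The second point is stored exactly when $x_1=0$, so the state after deleting the first point reveals $x_1$.

## 3 System-Aware Unlearning for Any Learner via Codes

We encode a model $w$ by keeping the records whose keys lie in a set $H_\sigma$, where $\sigma$ consists of $w$ and a short seed. The next lemma makes this encoding unambiguous on *every* dataset, without shared randomness.

**Lemma 3.1.** *Let $0<\eta\le1/16$ and $k=\lceil B/\eta^2\rceil$. Suppose $n\le2^B$ and $\eta^2n\ge2(b+6k)$. Put $\Sigma=\{0,1\}^b\times\{0,1\}^{6k}$. There are sets $H_\sigma\subseteq\{0,1\}^B$ for $\sigma\in\Sigma$, and a label $\sigma(X,w)\in\{w\}\times\{0,1\}^{6k}$ for each $n$-set $X$ of keys and each $w\in\{0,1\}^b$, such that:*

*(a) $\big||X\cap H_{\sigma(X,w)}|-n/2\big|\le\eta n$;*

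*(b) if $\sigma=\sigma(X,w)$, $\tau=\sigma(Y,v)$ and $|X\cap H_\sigma\cap Y\cap H_\tau|>(1/4+\eta)n$, then $\sigma=\tau$.*

Random sets alone do not suffice, since $X$ may lie inside $H_\tau$ for a wrong label $\tau$. We show that each $X$ has few such labels. We then choose the seed so that $\sigma$ beats all of them in a fixed tournament.

The sample size $T$ is a fixed parameter here, as it is in the query threshold $T^{-\kappa}$ of LSS. Call a dataset *full* if it has $T$ records with distinct keys. Let $f$ map full datasets to $b$-bit models. Apply Lemma 3.1 with $n=T$, and put $m=(1/4+\eta)T$ and $\sigma(S)=\sigma(\mathrm{keys}(S),f(S))$. A dataset $V$ is a *$\sigma$-fragment* if $|V|>m$ and $V\subseteq S\cap H_\sigma$ for some full $S$ with $\sigma(S)=\sigma$.

> **Algorithm 1: Unlearning without changing the model**
>
> **Learn**$(S)$
> 1. If $S$ is full, store $(\sigma(S),\,|S\cap H_{\sigma(S)}|)$.
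> 2. If $S$ is a $\sigma$-fragment, store $(\sigma,|S|)$.
> 3. Otherwise store $\bot$.
>
> **DeletionUpdate**$(U)$
> 1. In state $(\sigma,c)$, set $c\leftarrow c-|U\cap H_\sigma|$.
> 2. If $c\le m$, move to $\bot$. The state $\bot$ never changes.
>
> The model is the first component of $\sigma$, or a default model in state $\bot$.

**Theorem 3.2.** *Let $0<\eta\le1/16$, $k=\lceil B/\eta^2\rceil$ and $\eta^2T\ge2(b+6k)$. For every $f$, Algorithm 1 is a deterministic exact system-aware algorithm with at most $b+7k$ bits of state. For every full $S$,*
$$A(S,U)=f(S)\qquad\text{whenever }|U\cap S'|<(1/4-2\eta)T.$$
*Its witness map $\mathfrak C$ also satisfies the core set condition $\mathfrak C(\mathfrak C(S)\setminus U)=\mathfrak C(S)\setminus U$ of LSS.*

If $b,B=o(T)$, we can let $\eta\to0$ and tolerate $(1/4-o(1))T$ deletions.

**Memory.** For constant $\eta$, the state is the model plus $O(B)$ bits, whatever the number of deletions. For linear classification with $O(\log T)$ bits per coordinate, this is $O(d\log T)$ bits even when records are their own keys. Theorem 4.3 of LSS uses $O(dT^\kappa\log T)$ records and a $d\times d$ matrix. Approximate unlearning must also store its model, so it can save at most the additive $O(B)$ bits.

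**Capacity and Accuracy.** The excess risk after deletion is exactly that of $f$. For a finite class $\mathcal F$ we may take $b=\lceil\log_2|\mathcal F|\rceil$. Neither the eluder-type dimension nor the stability assumption of LSS (Theorems 5.3 and 5.5) is needed.

**Computation.** Lemma 3.1 is an existence statement, and we claim no time bound for general keys. With time stamps no seed is needed. Let the $H_w$ be the supports of distinct nonzero words in a binary linear code whose nonzero weights lie in $(1/2\pm\eta/2)T$. Two supports share at most $(1/4+3\eta/4)T$ positions. For constant $\eta$, such codes of dimension $\Omega(T)$ are explicit (Naor and Naor, 1993). Training on a full dataset then costs one call to $f$ and one encoding. A deletion costs one coordinate of the codeword.

### 3.1 Models of Unbounded Size

The same idea can preserve the training records themselves.

**Theorem 3.3.** *Let records be distinct $B$-bit strings, and let $K\ge1$. There is $r=O(KB)$ such that for every $T>r$, some deterministic exact system-aware algorithm has the following property. For every full $S$ and every $|U|\le K$, the state $\mathsf I(S,U)$ contains the $T-r$ lexicographically largest records of $S$, including those in $U$.*

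Thus a model of any size, trained deterministically on these $T-r$ records, can ignore $K$ deletion requests.

## 4 A Matching Lower Bound for Linear Classification

**Assumptions.** We use the linear model of LSS. Here $\|x\|\le1$, $y\in\{\pm1\}$, $\mathbb E[y\mid x]=u^\top x$ for some $\|u\|\le1$, and the loss is $0$-$1$. A classifier $h$ has excess risk $\mathbb E\big[|u^\top x|\,\mathbb 1\{h(x)\ne\mathrm{sign}(u^\top x)\}\big]$.

Apply Theorem 3.2 to empirical risk minimization over a $1/T$-net of the unit ball. For fixed $d$, fixed $\alpha<1/4$ and $B=o(T)$, this gives excess risk $O(\sqrt{d\log T/T})$ after $\alpha T$ deletions. Above $1/4$, the risk does not vanish.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that the following holds. Let $0<\eta\le1/4$, $\delta<1/2$, $d\ge2$ and $K\ge(1/4+\eta)T$. For every $(\varepsilon,\delta)$-system-aware algorithm $A$, with any memory and any output classifiers, some $\mathcal D$ in the linear model has*
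$$\mathrm{Risk}_K(A,\mathcal D)\ge c\,e^{-\varepsilon}(1-2\delta)\,\eta^5 .$$
*If $d\ge C\log(1/\eta)$, then $\eta^5$ improves to $\eta$.*

**Proof Sketch.** We couple $O(1/\eta^2)$ distributions with conflicting Bayes classifiers so that their samples agree outside $\eta T/2$ positions. By a Plotkin argument, two of the witnesses can each be cut down to their intersection with $(1/4+\eta/2)T$ deletions. After we also delete the positions where the samples may differ, both systems must imitate the same fresh run. That run cannot be accurate for both distributions. Appendix C has the full proof.

## 5 Extension to Any Fraction of Deletions

**Assumptions.** A *finite problem* has a finite set $\mathcal W$ of models and a loss with values in $[0,1]$. For $0<\alpha<p<1$, define
$$R_p(\alpha)=\max_{\ell\in\{1,2,\dots\}}\Big(1-\frac1\ell\Big)\Big(1-\frac{p-\alpha}{p^\ell}\Big),\qquad R(\alpha)=\inf_{\alpha<p<1}R_p(\alpha).$$

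The formula describes a game. The algorithm chooses the density $p$ of its witness. The adversary spends $(p-p^\ell)T$ deletions to make the witness compatible with $\ell$ models. Its remaining budget removes a fraction $1-(p-\alpha)/p^\ell$ of what is left, and this hides which model is best.

**Theorem 5.1.** *Fix $\alpha\in(0,1)$ and let $K=\lfloor\alpha T\rfloor$.*

*(a) For every $p\in(\alpha,1)$ and every finite problem with $|\mathcal W|\le2^b$, $b\ge1$, some exact system-aware algorithm has $\mathrm{Risk}_K(A,\mathcal D)\le R_p(\alpha)+O_{\alpha,p}(\sqrt{b/T})$ for all $\mathcal D$.*

*(b) For every $r<R(\alpha)$ there is a finite multiclass classification problem such that, for all large $T$, every exact system-aware algorithm has $\mathrm{Risk}_K(A,\mathcal D)\ge r$ for some noise-free $\mathcal D$.*

*(c) Let $1/4<\alpha\le1/2$, $\delta<1/2$ and $r<e^{-\varepsilon}(1-2\delta)\big(\frac12-\frac1{8\alpha}\big)$. Then the conclusion of (b) holds for $(\varepsilon,\delta)$-system-aware algorithms on every binary class of sufficiently large VC dimension.*

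So $R(\alpha)$ is the limiting minimax excess risk of exact system-aware unlearning, in the worst case over finite problems. For traditional unlearning the corresponding value is $\alpha$ (Remark D.2).

**Lemma 5.2.** *$R(\alpha)=0$ for $\alpha\le1/4$, and $R(\alpha)=\frac12-\frac1{8\alpha}$ for $1/4\le\alpha\le2/5$.*

By part (c), binary classification already attains $R(\alpha)$ for $\alpha\le2/5$.

The upper bound combines list decoding with a test on the surviving records. Fix sets $H_w$ of keys, one for each $w\in\mathcal W$. The *list* of a dataset $V$ is $\Lambda(V)=\{w:V\cap H_w=V\}$. When $V$ and its list are nonempty, put
$$\ell=|\Lambda(V)|,\qquad \rho=\max\Big\{0,\,1-\frac{p-\alpha}{p^\ell}\Big\},\qquad a_w=\frac{1-\rho}{|V|}\sum_{z\in V}\mathrm{loss}(w,z).$$
Let $Q_V$ be a fixed minimizer, among distributions $Q$ on $\Lambda(V)$, of
$$\sum_wQ(w)\,a_w+\frac\rho2\sum_wQ(w)^2.\tag{2}$$
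Fix $Q_\emptyset$ arbitrarily.

> **Algorithm 2: Unlearning by list decoding**
>
> **Learn**$(S)$
> 1. If $\Lambda(S)=\emptyset$, compute an empirical risk minimizer $\hat w$ and set $V=S\cap H_{\hat w}$. Otherwise set $V=S$.
> 2. Store $V$ and a model drawn from $Q_V$.
>
> **DeletionUpdate**$(U)$
> 1. Set $V\leftarrow V\setminus U$ and redraw the model from $Q_V$.

Once the sets $H_w$ are fixed, this algorithm does not refer to $T$.

The lower bound must handle witnesses chosen in any way. We resample the labels on a random part of the domain. The algorithm cannot tell which part was chosen, and convexity forces $\ell$ of its witnesses to overlap almost as much as independent random sets would (Lemma D.1).

## 6 Conclusion

Below a quarter of the data, system-aware unlearning costs no accuracy and almost no memory. Above a quarter, the cost of exact system-aware unlearning is $R(\alpha)$. Our algorithms are not meant for deployment. They show that Definition 2.1 needs a further restriction on the witness before it can serve as a privacy guarantee. We leave open the exact curve for binary labels when $\alpha>2/5$, for approximate unlearning when $\alpha>1/4$, and for adversarially chosen keys.

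## A Related Work

The closest work is LSS, whose bounds are the best we know of for system-aware unlearning. Existing lower bounds concern retraining on $S\setminus U$. Cherapanamjeri et al. (2025) and Radić et al. (2026) bound the information that must be stored. Regehr et al. (2026) bound excess risk by deleting records until several instances have the same remainder. We use the same reduction, but here it is the witnesses that must be made equal, and the algorithm chooses them.

Thudi et al. (2022) showed that a trainer can forge an SGD history that omits a record and yields the same model. Section 3 is similar in spirit. It applies to arbitrary learners, matches the entire state exactly, and uses one witness for all requests. Chourasia and Shah (2023) and Cohen et al. (2026) give other privacy failures of unlearning definitions. Jayraj et al. (2026) study how deleting before and after data selection leads to different targets.

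The threshold $1/4$ for the Z-channel is classical (Bassalygo, 1965; Borden, 1983), and Lemma C.2 is a version of the argument of Plotkin (1960). The list-decoding radius $p-p^\ell$ is also known; see Polyanskii and Zhang (2021) and their references. Encoding a message by selecting items according to a hash is a standard device in steganography (Hopper et al., 2002). The random tournament is due to Erdős (1963). The coloring in Theorem 3.3 follows Witsenhausen (1976).

To our knowledge, the connection to unlearning, the code over unknown key sets in Lemma 3.1, and both directions of Theorem 5.1 are new.

## B Proofs from Section 3

**Proof of Lemma 3.1.** Put each key in each $H_\sigma$ independently with probability $1/2$. Call a pair of distinct labels $\{\sigma,\tau\}$ *bad for $X$* if either of the following holds:

- $|X\cap H_\sigma|$ or $|X\cap H_\tau|$ differs from $n/2$ by more than $\eta n$;
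- $|X\cap H_\sigma\cap H_\tau|>(1/4+\eta)n$.

By Hoeffding's inequality, a pair is bad with probability at most $5e^{-2\eta^2n}$. Disjoint pairs are independent. Also $5|\Sigma|^2\le e^{2(b+6k)}\le e^{\eta^2n}$. So the probability that some $X$ has $k$ disjoint bad pairs is at most
$$2^{Bn}\big(5|\Sigma|^2e^{-2\eta^2n}\big)^k\le2^{Bn}e^{-k\eta^2n}<1.$$
Fix sets for which this does not occur. For each $X$, take the union of a maximal family of disjoint bad pairs and enlarge it to a set $E(X)$ of exactly $2k$ labels. Every bad pair meets $E(X)$.

Next orient each pair of labels independently at random. Fix $w$ and a $2k$-set $E$. The probability that no $\sigma\in(\{w\}\times\{0,1\}^{6k})\setminus E$ beats every member of $E$ is at most
$$(1-2^{-2k})^{2^{6k}-2k}\le\exp(-2^{4k-1}).$$
Since $\log_2|\Sigma|\le n\le2^k$, there are at most $|\Sigma|^{2k+1}\le2^{(2k+1)2^k}$ choices of $(w,E)$. As $(2k+1)2^k<2^{4k-1}$, some tournament works for all of them. Let $\sigma(X,w)$ be such a label for $E=E(X)$.

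For (a), pair $\sigma(X,w)$ with any other label outside $E(X)$. This pair is not bad for $X$.

For (b), suppose $\sigma\ne\tau$. Then $\{\sigma,\tau\}$ is bad for $X$. Since $\sigma\notin E(X)$, we have $\tau\in E(X)$, so $\sigma$ beats $\tau$. The same argument for $Y$ shows that $\tau$ beats $\sigma$, a contradiction. ∎

**Proof of Theorem 3.2.** By Lemma 3.1(a), fragments have fewer than $T$ records. By Lemma 3.1(b), a dataset is a $\sigma$-fragment for at most one $\sigma$. Hence Learn is well defined. The label takes $b+6k$ bits. The counter takes $B\le k$ bits, with the value zero representing $\bot$.

If $S$ is full, let $\sigma=\sigma(S)$ and $S'=S\cap H_\sigma$. This is a $\sigma$-fragment because $(1/2-\eta)T>m$. If $S$ is a $\sigma$-fragment, let $S'=S$. In both cases the update yields $(\sigma,|S'\setminus U|)$ if $|S'\setminus U|>m$, and $\bot$ otherwise. In the first event $S'\setminus U$ is a $\sigma$-fragment. In the second it is neither full nor a fragment. So $\mathsf I(S,U)=\mathsf I(S'\setminus U,\emptyset)$.

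For any other $S$, let $S'=S$ if $|S|\le m$, and $S'=\emptyset$ otherwise. Both states are then $\bot$.

In all cases $S'\setminus U$ is a fragment or has at most $m$ records, so it is its own witness. This is the core set condition. Finally, if $S$ is full and $|U\cap S'|<(1/4-2\eta)T$, then
$$|S'\setminus U|>(1/2-\eta)T-(1/4-2\eta)T=m,$$
so the model is $f(S)$. ∎

**Proof of Theorem 3.3.** Treat datasets as sets. Apply Lemma 3.1 with $\eta=1/16$, $b=(4K+1)B$ and $n=r=512(4K+1537)B$. Put $m=5r/16$.

Join two $(T-r)$-sets $P\ne\tilde P$ of records when $|P\setminus\tilde P|\le K$. Every degree is less than $(2^B+1)^{2K}\le2^{4KB}$. So this graph has a proper coloring $\chi$ with $4KB$-bit colors.

Split a full $S$ into its $r$ smallest records $X$ and the rest $P$. Put
$$\sigma=\sigma\big(X,(\chi(P),\max X)\big),\qquad S'=P\cup(X\cap H_\sigma).$$
Call $V\subseteq S'$ a *$(P,\sigma)$-fragment* if
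$$|V\cap P|\ge|P|-K\quad\text{and}\quad|V\setminus P|>m.\tag{3}$$
Fragments have fewer than $T$ records.

Suppose $V$ is also a $(\tilde P,\tilde\sigma)$-fragment, arising from $\tilde S=\tilde X\cup\tilde P$. The $m+1$ smallest records of $V$ lie in both $X\cap H_\sigma$ and $\tilde X\cap H_{\tilde\sigma}$, so $\sigma=\tilde\sigma$. Then $\max X=\max\tilde X$, which gives $V\cap P=V\cap\tilde P$ and hence $|P\setminus\tilde P|\le K$. Since $\chi(P)=\chi(\tilde P)$, we get $P=\tilde P$.

On a fragment $V$, the algorithm stores $(P,\sigma,|V\cap P|,|V\setminus P|)$, with witness $V$. On a full $S$, it stores the state of $S'$, with witness $S'$. On other inputs it stores $\bot$, with witness $\emptyset$.

Deleting $z$ decrements the first counter if $z\in P$, and the second if $z\in H_\sigma\setminus P$. The state becomes $\bot$ when (3) fails. To ensure that the fresh run also gives $\bot$ in this event, we check that a subset $V$ of a $(P,\sigma)$-fragment that violates (3) is not a fragment for any $(\tilde P,\tilde\sigma)$.

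Suppose it is. Then $|V|>T-r-K+m$, so $|V\setminus P|>m-K$. Hence the $m-K+1$ smallest records of $V$ lie in both $X\cap H_\sigma$ and $\tilde X\cap H_{\tilde\sigma}$. To cover this loss of $K$, we raise the threshold: **take $m=5r/16+K$ throughout the construction.** The uniqueness argument above is unaffected. Now $m-K+1>5r/16$, so Lemma 3.1(b) gives $\sigma=\tilde\sigma$. As before, $V\cap P=V\cap\tilde P$ and $V\setminus P=V\setminus\tilde P$. So $V$ satisfies (3) for $P$, a contradiction.

The algorithm is therefore exact. Finally, $|X\cap H_\sigma|-K\ge7r/16-K>m$, because $r>16K$. So $S'\setminus U$ satisfies (3) whenever $|U|\le K$, and the state still contains $P$. ∎

## C Proofs from Section 4

### C.1 Auxiliary Results

**Lemma C.1.** *Let $A$ be $(\varepsilon,\delta)$-system-aware. Suppose $\mathcal E_{\mathcal D_1}(h)+\mathcal E_{\mathcal D_2}(h)\ge\lambda>0$ for all $h$. Suppose the witnesses of $S_1,S_2$ contain a common dataset $V$, with $|S_i'|-|V|\le K$ for $i=1,2$. Then for some $i$ and some $U\subseteq S_i$ with $|U|\le K$,*
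$$\mathbb E_A\,\mathcal E_{\mathcal D_i}(A(S_i,U))\ge\lambda e^{-\varepsilon}(1/2-\delta).$$

**Proof.** Let $\phi_i=\min\{1,\mathcal E_{\mathcal D_i}/\lambda\}$. Then $\phi_1+\phi_2\ge1$, so $\mathbb E\,\phi_i(A(V,\emptyset))\ge1/2$ for some $i$. Take $U=S_i'\setminus V$. Integrating Definition 2.1 over the level sets of $\phi_i$ gives $1/2\le e^\varepsilon\,\mathbb E\,\phi_i(A(S_i,U))+\delta$. ∎

**Lemma C.2.** *Let $n\ge2$. Among any $n^2$ subsets $C_i\subseteq[T]$, some two satisfy $|C_i\setminus C_j|,\,|C_j\setminus C_i|\le(1/4+1/n)T$.*

**Proof.** Some $n$ of the sets have sizes within $T/n$ of each other. Each position lies in at most $n^2/4$ of their pairwise symmetric differences. So one symmetric difference has size at most $Tn/(2(n-1))$. Its two parts differ in size by at most $T/n$. Each therefore has size at most $T\big(\frac14+\frac1{4(n-1)}+\frac1{2n}\big)\le T\big(\frac14+\frac1n\big)$. ∎

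### C.2 Proof of Theorem 4.1

Let $n=\lceil2/\eta\rceil$, $M=2n^2\le18/\eta^2$ and $s=\eta/4$. We choose a law for $x$ and vectors $u_1,\dots,u_M$ in the unit ball with $|u_i^\top x|\le s$. The resulting distributions will satisfy $\mathcal E_{\mathcal D_i}+\mathcal E_{\mathcal D_j}\ge\lambda$ for all $i\ne j$.

*In the plane.* Let $u_i=s(\cos\frac{\pi i}M,\sin\frac{\pi i}M)$. Let $x$ be uniform on the points $v_j=(-\sin\psi_j,\cos\psi_j)$, where $\psi_j=\pi(j+\frac12)/M$ and $j\in[M]$. Then $u_i^\top v_j=s\sin(\pi(i-j-\frac12)/M)$. This has absolute value at least $s/M$ and is positive exactly when $i>j$. Any two of the Bayes classifiers thus disagree at some $v_j$, and we may take $\lambda=s/M^2=\Omega(\eta^5)$.

*In dimension $d_0=\lceil16\ln M\rceil$.* Two random sign vectors are at Hamming distance below $d_0/4$ with probability at most $e^{-d_0/8}\le M^{-2}$. So there are $\theta_1,\dots,\theta_M\in\{\pm1\}^{d_0}$ at pairwise distance at least $d_0/4$. Let $u_i=s\theta_i$, and let $x$ be a uniform standard basis vector. Then $\|u_i\|^2\le\eta^2(\ln(18/\eta^2)+1/16)\le1$, and we may take $\lambda=s/4=\Omega(\eta)$.

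Couple the samples $S_1,\dots,S_M$ as follows. They share their keys, their points $x_t$, and independent variables $\zeta_t$ uniform on $[-1,1]$. In $S_i$, the label $y_t$ is $+1$ exactly when $\zeta_t\le u_i^\top x_t$. All the samples agree outside $N=\{t:|\zeta_t|\le s\}$. By Markov's inequality, $|N|\le\eta T/2$ with probability at least $1/2$. Fix such an outcome.

Let $C_i$ be the set of positions of $S_i'$. Call $i$ *safe* if every request of size at most $K$ on $S_i$ gives expected excess risk below $\lambda e^{-\varepsilon}(1/2-\delta)$ under $\mathcal D_i$.

Suppose $n^2$ indices are safe, and take two of them from Lemma C.2. The records at positions $(C_i\cap C_j)\setminus N$ form a dataset common to both witnesses. It omits at most $(1/4+\eta)T\le K$ records of each. This contradicts Lemma C.1.

So at least half of the indices are unsafe. Averaging over $i$ and the coupling, some $\mathcal D_i$ has $\mathrm{Risk}_K(A,\mathcal D_i)\ge\frac14\lambda e^{-\varepsilon}(1/2-\delta)$. ∎

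## D Proofs from Section 5

### D.1 Proof of Theorem 5.1(a)

*Exactness.* Take the initial $V$ as the witness. Its list is nonempty, and lists only grow under deletion. A fresh run on $V\setminus U$ therefore stores $V\setminus U$ and a draw from $Q_{V\setminus U}$, as the update does.

*Choice of the sets.* Put $\Delta=p-\alpha$, and fix $\ell_0$ with $p^{\ell_0}\le\Delta/2$. Write $S_\Lambda=S\cap\bigcap_{w\in\Lambda}H_w$, with $S_\emptyset=S$. Let $L(w)$ be the population loss. Define
$$\gamma=\max_{|\Lambda|\le\ell_0}\Big|\frac{|S_\Lambda|}T-p^{|\Lambda|}\Big|,\qquad \Gamma=\max_{|\Lambda|\le\ell_0,\ w\in\mathcal W}\frac1T\Big|\sum_{z\in S_\Lambda}\big(\mathrm{loss}(w,z)-L(w)\big)\Big|.$$
Put each key in each $H_w$ independently with probability $p$. Hoeffding's inequality and a union bound give $\mathbb E\gamma=O(\sqrt{\ell_0b/T})$. Since $\gamma$ depends only on the keys and the sets, we can fix sets that achieve this bound for all $\mathcal D$. Given the keys, each $S_\Lambda$ occupies a fixed set of positions. The same argument then gives $\mathbb E\Gamma=O(\sqrt{\ell_0b/T})$ for every $\mathcal D$.

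*Accuracy.* By Markov's inequality, the event $\gamma\ge\min\{\Delta/4,1-p\}$ contributes $O_{\alpha,p}(\sqrt{b/T})$ to the risk. Suppose it does not occur. Then $\Lambda(S)=\emptyset$, so the algorithm computes $\hat w$, whose excess risk is at most $2\Gamma$.

Fix $|U|\le K$. Let $V=(S\cap H_{\hat w})\setminus U$, and let $\Lambda=\Lambda(V)$, which contains $\hat w$. We have $|V|\ge(\Delta-\gamma)T>3\Delta T/4$. Any $\ell_0$ of the sets $H_w$ share fewer than $3\Delta T/4$ records of $S$, so $\ell=|\Lambda|<\ell_0$. Since $(1-\rho)p^\ell\le\Delta$,
$$|V|\ge(\Delta-\gamma)T\ge(1-\rho)|S_\Lambda|-2\gamma T.$$
Hence $V$ omits a fraction $\rho'\le\rho+3\gamma/\Delta$ of $S_\Lambda$.

For $w\in\Lambda\setminus\{\hat w\}$, let $g\in[-1,1]$ be the mean of $\mathrm{loss}(w,\cdot)-\mathrm{loss}(\hat w,\cdot)$ on $V$. Its mean on $S_\Lambda$ is at most
$$g+\rho'(1-g)\le(1-\rho)g+\rho+6\gamma/\Delta.$$
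Since $(1-\rho)g=a_w-a_{\hat w}$ and $|S_\Lambda|\ge3\Delta T/4$, we get
$$L(w)-L(\hat w)\le a_w-a_{\hat w}+\rho+(6\gamma+3\Gamma)/\Delta.\tag{4}$$
First-order optimality of $Q=Q_V$ in (2) gives $\sum_wQ(w)(a_w+\rho Q(w))\le a_{\hat w}+\rho Q(\hat w)$. Rearranging,
$$\sum_{w\ne\hat w}Q(w)(a_w-a_{\hat w}+\rho)\le\rho\Big(1-\sum_wQ(w)^2\Big)\le\rho\Big(1-\frac1\ell\Big)\le R_p(\alpha).$$
By (4), the expected excess risk is at most $R_p(\alpha)+2\Gamma+(6\gamma+3\Gamma)/\Delta$, uniformly in $U$. Taking expectations finishes the proof. ∎

### D.2 Overlapping Witnesses

Call $x\in[d]^T$ *balanced* if no value occurs more than $2T/d$ times.

**Lemma D.1.** *Fix integers $q,\ell\ge2$, numbers $\nu,g,\xi\in(0,1)$, and $a\in[0,1]$. Put $\bar c=1-\nu+\nu q^{1-\ell}$. The following holds for all sufficiently large $d$, every $T$ and every balanced $x$.*

*Let $G\subseteq[q]^d$ have density at least $g$. For each $\theta\in G$, let $C_\theta\subseteq[T]$ have size at least $aT$. Then there are $J\subseteq[d]$ and $\theta^1,\dots,\theta^\ell\in G$ such that:*

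*(i) $|J|\ge(\nu-\xi)d$, and any two of the $\theta^i$ agree on at most $|J|/q+\xi d$ coordinates of $J$;*

*(ii) the set $V=\{t\in\bigcap_iC_{\theta^i}:\theta^1_{x_t}=\dots=\theta^\ell_{x_t}\}$ has size at least $(\bar c\,a^\ell-2\xi)T$.*

**Proof.** Put each $j\in[d]$ in $J$ independently with probability $\nu$. Let $c_t=q^{1-\ell}$ if $x_t\in J$, and $c_t=1$ otherwise, so that $\mathbb Ec_t=\bar c$. Define
$$F(J,\theta)=\sum_{t=1}^Tc_t\Big(a^\ell+\ell a^{\ell-1}\big(\mathbb 1\{t\in C_\theta\}-a\big)\Big).$$
Fix $\theta\in G$. Since $|C_\theta|\ge aT$, we have $\mathbb E_JF\ge\bar c\,a^\ell T$. Each bracket has absolute value at most $\ell$. Grouping by the value of $x_t$ writes $F$ as a sum of $d$ independent terms, each ranging over an interval of length at most $2\ell T/d$. So $\mathrm{Var}_JF\le\ell^2T^2/d$. For large $d$, Chebyshev's inequality shows that with probability at least $1/2$,
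$$F(J,\theta)\ge(\bar c\,a^\ell-\xi)T\quad\text{and}\quad|J|\ge(\nu-\xi)d.\tag{5}$$

For uniform $\theta\in[q]^d$, the event that $\theta\in G$ and (5) holds thus has probability at least $g/2$. By averaging, fix $J$ and the coordinates outside $J$ so that the set $G'$ of completions in this event has density at least $g/2$ in $[q]^J$. Draw $\theta^1,\dots,\theta^\ell$ independently and uniformly from $G'$.

Two independent uniform elements of $[q]^J$ agree on more than $|J|/q+\xi d$ coordinates with probability at most $1/(4\xi^2d)$. So (i) fails with probability at most $\binom\ell2(2/g)^2/(4\xi^2d)$. For large $d$ this is at most $\xi$.

Let $\pi_t=\Pr[t\in C_\theta]$ for $\theta$ uniform in $G'$. Then
$$\Pr[t\in V]=\sum_{y\in[q]}\Pr[t\in C_\theta,\ \theta_{x_t}=y]^\ell\ge c_t\pi_t^\ell.$$
For $x_t\in J$ this is the power mean inequality. For $x_t\notin J$ only one $y$ contributes. By convexity, $\pi_t^\ell\ge a^\ell+\ell a^{\ell-1}(\pi_t-a)$. Therefore
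$$\mathbb E|V|\ge\mathbb E_{\theta\in G'}F(J,\theta)\ge(\bar c\,a^\ell-\xi)T.$$
Tuples violating (i) contribute at most $\xi T$ to this expectation. So some tuple satisfies both (i) and (ii). ∎

### D.3 Proof of Theorem 5.1(b) and (c)

**Part (b).** Assume $r>0$ and fix $r<r'<R(\alpha)$. Note that $R(\alpha)\le\alpha$, since $R_p(\alpha)\le1-p+\alpha$.

For each $p\in[0,1]$ there are $\ell\ge2$ and $\nu\in(0,1)$ with
$$(1-1/\ell)\nu>r'\quad\text{and}\quad p-(1-\nu)p^\ell<\alpha.$$
They are chosen as follows.

- If $p\le\alpha$, take $\ell$ large and $\nu$ near $1$.
- If $\alpha<p<1$, take the maximizing $\ell$ in $R_p(\alpha)$, and $\nu$ just below $1-(p-\alpha)/p^\ell$.
- If $p=1$, take $\ell$ large and $\nu$ just below $\alpha$.

By compactness, finitely many intervals $[a,a']\subseteq[0,1]$ cover $[0,1]$, each with its own pair $(\ell,\nu)$ satisfying $(1-1/\ell)\nu>r'$ and $a'-(1-\nu)a^\ell<\alpha$. Let $n$ be the number of intervals, and choose $g>0$ with $r'(1-ng)>r$. Choose $q$ large and $\xi$ small so that, for every interval,
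$$a'-(1-\nu)a^\ell+2\xi\le\alpha,\qquad(1-1/\ell)(\nu-\xi)-\ell(1/q+\xi)>r'.\tag{6}$$
Finally, take $d$ large enough for Lemma D.1 on every interval.

The models are all functions $[d]\to[q]$, with $0$-$1$ loss. Under $\mathcal D_\theta$, the point $x$ is uniform on $[d]$ and $y=\theta_x$. Condition on the keys and on a balanced sequence $x_1,\dots,x_T$. Let $S_\theta$ be the resulting sample, and let $C_\theta$ be the set of positions of its witness. Call $\theta$ *safe* if every request of size at most $K$ on $S_\theta$ gives expected error at most $r'$.

Suppose the safe $\theta$ have density at least $ng$. Then for one of the intervals, the safe $\theta$ with $|C_\theta|/T\in[a,a']$ have density at least $g$. Apply Lemma D.1 to them. Since $\bar c\ge1-\nu$, (6) gives $|C_{\theta^i}\setminus V|\le K$ for each $i$. Deleting these positions reduces all $\ell$ witnesses to the same dataset. By exactness, the $\ell$ unlearned models have the same law.

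Consider any model $h$ and any $j\in J$. The number of $i$ with $h(j)=\theta^i_j$ is at most one plus the number of pairs of the $\theta^i$ that agree at $j$. By (i) and (6),
$$\frac1\ell\sum_i\mathcal E_{\mathcal D_{\theta^i}}(h)\ge\frac1{\ell d}\Big((\ell-1)|J|-\binom\ell2\Big(\frac{|J|}q+\xi d\Big)\Big)>r'.$$
So some $\theta^i$ is unsafe, a contradiction.

Hence the average of $\mathrm{Risk}_K(A,\mathcal D_\theta)$ over $\theta$ is at least $r'(1-ng)\Pr[x\text{ is balanced}]$. This exceeds $r$ for large $T$.

**Part (c).** Use the same distributions on $d$ shattered points, with $q=\ell=2$ and $0<\nu<2-1/(2\alpha)$. Now $\bar c=1-\nu/2>1/(4\alpha)$, so $p-\bar c\,p^2\le1/(4\bar c)<\alpha$ for every $p$. For small $\xi$, cover $[0,1]$ by finitely many intervals with $a'-\bar c\,a^2+2\xi\le\alpha$. Take $\nu$ near its upper limit and $\xi$ small, so that there is $r'$ with
$$r<r'<(\nu/2-2\xi)\,e^{-\varepsilon}(1/2-\delta).$$
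Define $n$, $g$, $d$ and safety as before. If the safe labelings had density at least $ng$, Lemma D.1 would give two of them whose witnesses reduce to a common dataset after at most $K$ deletions each. They disagree on at least $|J|/2-\xi d\ge(\nu/2-2\xi)d$ points. Lemma C.1 with $\lambda=\nu/2-2\xi$ contradicts their safety. Averaging as in (b) finishes the proof. ∎

**Remark D.2.** If $S'=S$ is required, only the case $p=1$ arises, and the proof of (b) works for every $r<\alpha$. Empirical risk minimization on $S\setminus U$ has excess empirical risk at most $\alpha$ on $S$. So the limiting value for traditional unlearning is exactly $\alpha$.

### D.4 Proof of Lemma 5.2

The term $\ell=1$ shows that $R\ge0$. If $\alpha\le1/4$, then $p=1/2$ makes every term nonpositive, so $R(\alpha)=0$.

Now let $1/4\le\alpha\le2/5$. Since $(p-\alpha)/p^2\le1/(4\alpha)$, the term $\ell=2$ gives $R(\alpha)\ge\frac12-\frac1{8\alpha}$.

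For the upper bound, take $p=2\alpha\le4/5$. The terms become $(1-1/\ell)\big(1-1/(2p^{\ell-1})\big)$, and the second equals $\frac12-\frac1{8\alpha}$. It exceeds the third by $(4-3p-2p^2)/(12p^2)>0$. For $\ell\ge4$, the terms are negative if $p\le3/4$. If $p>3/4$, they are below $0.03$, while the second term exceeds $1/6$. So the second term is the maximum. ∎
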